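\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\D}{\mathscr{D}}

\title{Inverse linear-quadratic finite-horizon optimal control for
indistinguishable agents: a short proof of exact recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse linear-quadratic optimal control seeks the cost matrix that explains
the observed motion of a linear system. Zhang and Ringh showed that, in discrete
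time and over a finite horizon, a semidefinite program recovers this matrix
exactly from unlabelled snapshots of identical, non-interacting agents. The
dynamics are assumed known and controllable, with an invertible system matrix.
The control weight is the identity, the terminal and running state weights agree,
the horizon exceeds the state dimension, and the initial states span the state
space. We give a short proof of this theorem. It rests on one first-order
optimality condition, and involves no Schur complements, feedback gains or
comparison of Riccati recursions. Next, for independent, identically distributed
initial states with finite, positive definite second moment, and additive
zero-mean noise of known covariance, we deduce their consistency theorem. The
convergence is almost sure and needs no a priori bound on the cost matrix.
Finally, the same proof identifies the horizons for which noiseless recovery
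is exact.
\end{abstract}

\section{Introduction}

Inverse Optimal Control (IOC), which goes back to Kalman \cite{kalman}, asks
which cost function makes an observed behaviour optimal. Most methods take
trajectories as their input. When a large population is filmed, however, one
may know the set of states in each frame without being able to follow any
individual from one frame to the next.

Zhang and Ringh \cite{ZR} treated this situation for agents governed by a common
discrete-time finite-horizon Linear Quadratic Regulator (LQR). They constructed
a semidefinite program that depends on the data only through the second moments
of the snapshots. Their main theorem \cite[Thm.~3.1]{ZR} states that, without
noise, every optimal solution returns the true cost matrix. They also proved
statistical consistency under observation noise \cite[Thm.~4.1]{ZR}. The method
has since been extended; see \cite{tracking} for tracking, \cite{indefinite} for
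indefinite costs, and \cite{average} for the average cost per stage.

The proof in \cite{ZR} works with the auxiliary variables of the program, which
satisfy a relaxed Riccati recursion. Schur complements and a completion of
squares show that an optimal solution has the true feedback gains. This needs the
invertibility of the closed-loop matrices, taken from \cite{ZUH}. A backward
induction then turns the relaxed recursion into an exact one, and the argument of
\cite[Thm.~2.1]{ZUH} is applied to the difference of two recursions. The shortest
variant known to us is the proof of \cite[Thm.~1]{tracking}. It replaces the
induction by a block factorization, but it still needs Schur complements, an
excitation lemma for all time steps, and the argument of \cite[Thm.~2.1]{ZUH}.

In this work, the auxiliary variables are eliminated at the start, by a
telescoping sum. What remains is that the agents' trajectories are optimal for
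both the true and the estimated cost. These trajectories are hidden from the
estimator, but the proof is free to use them, and their first-order optimality
condition does all the remaining work. Evaluated at one suitable time, it shows
that two different costs would force the final states into a proper subspace.
Read backwards in time, it shows that the final states span the state space.

The individual devices have precedents. The telescoping sum is the verification
argument of dynamic programming, used for IOC in \cite{PHL} and, for discounted
problems, in \cite[Sec.~3.1]{WRZ}. The first-order condition is Pontryagin's
principle with the adjoint eliminated; it appears in \cite[Sec.~5]{ZR} in a
discussion of conditioning. The closest earlier argument is
\cite[Thm.~3.1]{ZUH}, which concerns labelled trajectories and zero terminal
cost. It exploits the triangular structure of this condition through a rank
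computation with Kronecker products, and assumes that the penultimate states span
the state space. Step~2 of our proof is a short form of that idea. Step~3 uses
the classical fact that the optimality equations can be solved backwards when the
system matrix is invertible (cf.\ \cite{vaughan}). In the noisy case, we use
convexity in place of compactness, as in \cite{HP}. None of these results is
invoked below: we rely only on the textbook description of the forward problem
and on the strong law of large numbers.

For the model of Section~\ref{sec:problem}, with invertible system matrix $A$,
state dimension $n$ and horizon $N$, the contributions are as follows.
\begin{enumerate}[(i)]
\item We give a short, self-contained proof of \cite[Thm.~3.1]{ZR}: recovery is
exact if $(A,B)$ is controllable, $N\ge n+1$, and the initial states span
$\mR^n$.
\item Under the same conditions on $(A,B)$ and $N$, and the distributional
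assumptions of \cite{ZR}, we deduce \cite[Thm.~4.1]{ZR}. We obtain almost sure
convergence, with or without a bound on the cost matrix.
\item For noiseless data whose initial states span $\mR^n$, we show that recovery
is exact if and only if $[B,AB,\ldots,A^{N-2}B]$ has rank $n$.
\end{enumerate}

Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:noiseless},
\ref{sec:noisy} and~\ref{sec:horizon} prove (i), (ii) and (iii), respectively,
and Section~\ref{sec:conclusions} concludes.

\medskip
\noindent\textit{Notation:} We write $\mS^n_+$ for the cone of symmetric positive
semidefinite $n\times n$ matrices, $\succeq$ and $\succ$ for the Loewner order and
its strict version, and $\|\cdot\|_F$ for the Frobenius norm. Random vectors and
matrices are set in bold.

\section{Problem formulation}\label{sec:problem}

Let $A\in\mR^{n\times n}$, $B\in\mR^{n\times m}$ and $N\ge2$ be known, and let
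$\bar Q\in\mS^n_+$ be unknown. Each of $M$ agents solves, from its own initial
state,
\begin{equation}\label{eq:forward}
\min_{u_1,\ldots,u_{N-1}}\ \sum_{t=1}^{N}x_t^T\bar Qx_t+\sum_{t=1}^{N-1}\|u_t\|^2
\qquad\text{s.t.}\qquad x_{t+1}=Ax_t+Bu_t .
\end{equation}
We collect the optimal states and controls at time $t$ as the columns of
$\bar X_t\in\mR^{n\times M}$ and $\bar U_t\in\mR^{m\times M}$. The observation
$Y_t$ is $\bar X_t$ with its columns in an unknown order, which may change
with~$t$. Hence
\begin{equation}\label{eq:moments}
Y_tY_t^T=\bar X_t\bar X_t^T,\qquad t=1,\ldots,N.
\end{equation}

\begin{problem}[IOC from unlabelled snapshots]
Determine $\bar Q$ from $Y_1,\ldots,Y_N$.
\end{problem}

We use the following standard facts about \eqref{eq:forward}; see, e.g.,
\cite[Sec.~4.1]{bertsekas}. From a state $x$ at time $t$, the optimal trajectory
is unique and linear in $x$. Its cost is $x^T\bar P_tx$, where
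$\bar P_t\in\mS^n_+$ and $\bar P_N=\bar Q$, and for $t<N$ it satisfies Bellman's
equation
\begin{equation}\label{eq:bellman}
x^T\bar P_tx=\min_u\big\{x^T\bar Qx+\|u\|^2+(Ax+Bu)^T\bar P_{t+1}(Ax+Bu)\big\}.
\end{equation}

Finally, for $Q\in\mS^n_+$ and arbitrary controls $U=(U_1,\ldots,U_{N-1})$, the
total cost of the population is
\[
J_Q(U):=\sum_{t=1}^{N}\tr(X_t^TQX_t)+\sum_{t=1}^{N-1}\|U_t\|_F^2,
\qquad X_1=\bar X_1,\quad X_{t+1}=AX_t+BU_t .
\]
Thus $\bar U$ minimizes $J_{\bar Q}$, and
$J_{\bar Q}(\bar U)=\tr(\bar X_1^T\bar P_1\bar X_1)$.

\section{Exact recovery in the noiseless case}\label{sec:noiseless}

We first recall the program of \cite{ZR}. Its domain $\D$ consists of all
$Q\in\mS^n_+$ and $P=(P_1,\ldots,P_N)\in(\mS^n_+)^N$ such that $P_N=Q$ and
\[
\begin{bmatrix}
B^TP_{t+1}B+I & B^TP_{t+1}A\\
A^TP_{t+1}B & A^TP_{t+1}A+Q-P_t
\end{bmatrix}\succeq0,\qquad t=1,\ldots,N-1 .
\]
Written as a quadratic form in $(u,x)$, this constraint reads
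\begin{equation}\label{eq:ineq}
x^TP_tx\le x^TQx+\|u\|^2+(Ax+Bu)^TP_{t+1}(Ax+Bu)\qquad\text{for all }x,u.
\end{equation}
In particular, $(\bar Q,\bar P)\in\D$ by \eqref{eq:bellman}. With $P_N=Q$
substituted into the objective, the program is
\begin{equation}\label{eq:sdp}
\underset{(Q,P)\in\D}{\text{minimize}}\qquad
H(Q,P):=\sum_{t=1}^{N}\tr(QY_tY_t^T)-\tr(P_1Y_1Y_1^T).
\end{equation}

\begin{theorem}[{Zhang and Ringh \cite[Thm.~3.1]{ZR}}]\label{thm:main}
Let $A$ be invertible, $(A,B)$ controllable, $N\ge n+1$ and $Y_1Y_1^T\succ0$.
Then $(\bar Q,\bar P)$ solves \eqref{eq:sdp}, and every optimal solution
$(Q^*,P^*)$ has $Q^*=\bar Q$.
\end{theorem}

\begin{proof}
\emph{Step 1: the agents are also optimal for $Q^*$.}
Let $(Q,P)\in\D$. Summing \eqref{eq:ineq} along the trajectories generated by any
$U$ gives $\tr(\bar X_1^TP_1\bar X_1)\le J_Q(U)$. By \eqref{eq:moments}, with the
constant $c:=\sum_t\|\bar U_t\|_F^2$,
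\begin{equation}\label{eq:gap}
H(Q,P)+c=J_Q(\bar U)-\tr(\bar X_1^TP_1\bar X_1)\ \ge\ J_Q(\bar U)-J_Q(U)
\qquad\text{for all }U.
\end{equation}
The left-hand side is nonnegative (take $U=\bar U$) and vanishes at
$(\bar Q,\bar P)$, which is therefore optimal. So it also vanishes at
$(Q^*,P^*)$, and \eqref{eq:gap} says that $\bar U$ minimizes $J_{Q^*}$.

Since $U_t$ enters $X_{t+1+j}$ through the term $A^jBU_t$, setting the gradient
of $J_Q$ at $\bar U$ to zero gives
\begin{equation}\label{eq:foc}
\bar U_t+\sum_{j=0}^{N-1-t}(QA^jB)^T\bar X_{t+1+j}=0,\qquad t=1,\ldots,N-1,
\end{equation}
for both $Q=\bar Q$ and $Q=Q^*$.

\emph{Step 2: if $\Delta:=Q^*-\bar Q\ne0$, then $\rank\bar X_N<n$.}
By controllability there is a smallest $k\ge0$ with $\Delta A^kB\ne0$, and
$k\le n-1\le N-2$. Subtract the two versions of \eqref{eq:foc} at $t=N-1-k$. The
terms with $j<k$ vanish, leaving $(\Delta A^kB)^T\bar X_N=0$. Hence the rows of
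$\bar X_N$ are linearly dependent.

\emph{Step 3: $\rank\bar X_N=n$.}
Let $\bar X_Na=0$ for some $a\in\mR^M$. If $t<N$ and $\bar X_sa=0$ for all $s>t$,
then $\bar U_ta=0$ by \eqref{eq:foc}, and so
$\bar X_ta=A^{-1}(\bar X_{t+1}a-B\bar U_ta)=0$. By induction, $\bar X_1a=0$. Thus
$\ker\bar X_N\subseteq\ker\bar X_1$, and $\rank\bar X_N\ge\rank\bar X_1=n$.

Steps 2 and 3 together give $Q^*=\bar Q$.
\end{proof}

\begin{remark}
In \cite{ZR}, $B$ is also assumed to have full column rank. The proof above does
not use this.
\end{remark}

\begin{remark}\label{rem:P}
The auxiliary variables are unique as well. Since $Q^*=\bar Q$, summing
\eqref{eq:ineq} along the optimal trajectory from any state at time $t$ gives
$P_t^*\preceq\bar P_t$. The slacks of \eqref{eq:ineq} along the agents'
trajectories add up to $H(Q^*,P^*)+c=0$, so each of them is zero. Summing from
time $t$ onwards then gives $\tr(\bar X_t^T(\bar P_t-P_t^*)\bar X_t)=0$. Finally,
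$\bar X_t$ has rank $n$, because a linear map sends its columns to those of
$\bar X_N$. Hence $P_t^*=\bar P_t$.
\end{remark}

\section{Statistical consistency in the noisy case}\label{sec:noisy}

Now let the initial states $\bm x_1^i$, $i=1,2,\ldots$, be random, and let
$\bm x_t^i$ be the resulting optimal states. The snapshot $\bm Y_t$ has the
columns $\bm x_t^i+\bm v_t^i$, $i=1,\ldots,M$, in an arbitrary order.

\begin{assumption}[Independence and noise]\label{ass:iid}
The vectors $\bm x_1^i$ and $\bm v_t^i$ are mutually independent. The $\bm x_1^i$
share one distribution. The $\bm v_t^i$ share another, with mean zero and known
finite covariance $\Sigma$.
\end{assumption}

\begin{assumption}[Excitation]\label{ass:pe}
The matrix $S:=\mE[\bm x_1^i(\bm x_1^i)^T]$ is finite and positive definite.
\end{assumption}

Assumption~\ref{ass:pe} holds in particular if the covariance of $\bm x_1^i$ is
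finite and positive definite, as required in \cite{ZR}. Fix $\varphi$ with
$\|\bar Q\|_F^2\le\varphi\le\infty$, and put
\[
\D(\varphi):=\{(Q,P)\in\D:\|Q\|_F^2\le\varphi\},\qquad
\bm S_{t,M}:=\frac1M\bm Y_t\bm Y_t^T-\Sigma .
\]
The estimator of \cite{ZR}, where $\varphi$ is taken to be finite, is
\begin{equation}\label{eq:sdpM}
\underset{(Q,P)\in\D(\varphi)}{\text{minimize}}\qquad
H_M(Q,P):=\sum_{t=1}^{N}\tr(Q\bm S_{t,M})-\tr(P_1\bm S_{1,M}).
\end{equation}
The set $\D(\varphi)$ is closed and convex. Moreover, taking $u=0$ in
\eqref{eq:ineq} gives
\begin{equation}\label{eq:bounded}
0\preceq P_t\preceq Q+A^TP_{t+1}A,\qquad P_N=Q,
\end{equation}
so a subset of $\D$ is bounded as soon as $Q$ is bounded on it. For finite
$\varphi$, problem \eqref{eq:sdpM} therefore has a solution for every $M$.

\begin{theorem}[Strong consistency]\label{thm:noisy}
Let $A$ be invertible, $(A,B)$ controllable, $N\ge n+1$ and
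$\|\bar Q\|_F^2\le\varphi\le\infty$, and let Assumptions~\ref{ass:iid}
and~\ref{ass:pe} hold. Then, with probability one, \eqref{eq:sdpM} has an optimal
solution for all large $M$, and $Q_M^*\to\bar Q$ for every choice of optimal
solutions $(Q_M^*,P_M^*)$.
\end{theorem}

\begin{proof}
We have $\bm x_t^i=\Phi_t\bm x_1^i$ for deterministic matrices $\Phi_t$, and
$\bm Y_t\bm Y_t^T$ does not depend on the order of the columns. By the strong law
of large numbers, almost surely $\bm S_{t,M}\to\Phi_tS\Phi_t^T$ for all $t$. Fix
such an outcome. The limits are the matrices $Y_tY_t^T$ of $n$ agents that start
at the columns of $S^{1/2}$ and are observed without noise. So the coefficients of
the linear function $H_M$ converge to those of a function $H$ to which
Theorem~\ref{thm:main} applies.

Consider the closed convex set
\[
L_M:=\{(Q,P)\in\D(\varphi):H_M(Q,P)\le H_M(\bar Q,\bar P)\},
\]
which contains $(\bar Q,\bar P)$, and let $\varepsilon>0$. Suppose that, for
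infinitely many $M$, it contains a point with $\|Q-\bar Q\|_F\ge\varepsilon$. By
convexity, it then contains one with $\|Q-\bar Q\|_F=\varepsilon$. By
\eqref{eq:bounded}, a subsequence of the latter points converges to some
$(Q,P)\in\D$. This limit satisfies $H(Q,P)\le H(\bar Q,\bar P)$ and $Q\ne\bar Q$,
contradicting Theorem~\ref{thm:main}.

Hence, for all large $M$, we have $\|Q-\bar Q\|_F<\varepsilon$ throughout $L_M$.
In particular $L_M$ is compact, so the minimum in \eqref{eq:sdpM} is attained.
Every minimizer lies in $L_M$, which proves the claim.
\end{proof}

\begin{remark}
Almost sure convergence implies convergence in probability, so
Theorem~\ref{thm:noisy} contains \cite[Thm.~4.1]{ZR}. (There, the condition
$N\ge n+1$ enters through \cite[Prop.~4.1]{ZR}.) Also, $\mE[H_M]$ is the function
$H$ in the proof. By Theorem~\ref{thm:main} and Remark~\ref{rem:P}, its only
minimizer on $\D(\varphi)$ is $(\bar Q,\bar P)$, which is \cite[Prop.~4.1]{ZR}.
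\end{remark}

\section{On the length of the horizon}\label{sec:horizon}

The matrix $\Gamma:=[B,AB,\ldots,A^{N-2}B]$ is linked to identifiability in
\cite[Sec.~5]{ZR}. The proof of Theorem~\ref{thm:main} shows that it also
determines exactly which cost matrices the program \eqref{eq:sdp} can return,
for any $N\ge2$ and without controllability.

\begin{proposition}
Let $A$ be invertible and $Y_1Y_1^T\succ0$. A matrix $Q\in\mS^n_+$ is the first
component of an optimal solution to \eqref{eq:sdp} if and only if
$(Q-\bar Q)\Gamma=0$. In particular, $\bar Q$ is the only such matrix if and only
if $\rank\Gamma=n$.
\end{proposition}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, controllability and $N\ge n+1$ served only
to provide some $k\le N-2$ with $\Delta A^kB\ne0$. Such a $k$ exists whenever
$\Delta\Gamma\ne0$, so every optimal solution has $\Delta\Gamma=0$.

Conversely, let $Q\in\mS^n_+$ and $(Q-\bar Q)\Gamma=0$. Then \eqref{eq:foc} holds
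for $Q$ because it holds for $\bar Q$, so $\bar U$ minimizes the convex function
$J_Q$. Let $P$ consist of the optimal-cost matrices of \eqref{eq:forward} with $Q$
in place of $\bar Q$. Then $(Q,P)\in\D$, and the identity in \eqref{eq:gap} gives
$H(Q,P)+c=0$. Thus $(Q,P)$ is optimal.

Finally, if $\rank\Gamma=n$, then $(Q-\bar Q)\Gamma=0$ forces $Q=\bar Q$.
Otherwise $w^T\Gamma=0$ for some $w\ne0$, and $Q=\bar Q+ww^T$ is a second
solution.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The exact recovery theorem of Zhang and Ringh follows from a telescoping sum and
two uses of the first-order condition \eqref{eq:foc}. Their consistency theorem
needs no separate uniqueness argument, because the limit of the noisy problem is
a noiseless problem with $n$ agents. Both proofs are qualitative, and they leave
aside the questions about numerical conditioning and convergence rates raised
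in \cite{ZR}.

\end{document}
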